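\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{property}{Property}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\QQ}{\mathcal{Q}}

\title{Global Stabilisation of a Knuckle Boom Crane\\ with a Geometrically Exact Heavy Cable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stability proofs for cranes usually either treat the cable as a rigid massless rod, or keep its flexibility and linearise it about the vertical. In this paper both simplifications are removed for a knuckle boom crane. The cable is an undamped heavy continuum in three dimensions, which can swing through any angle, fold and go slack. We assume that it does not resist compression, that its unstretched length is fixed, that its bending stiffness is small but positive, that its axial stiffness is at least the payload weight, and that the target is not a kinematic singularity. For velocity-commanded joints, starting on the same elbow branch as the target, we prove that a static feedback of the joint angles and the tip force drives the energy to zero exponentially from every finite-energy state of the cable. The rate depends on a bound on the initial energy, but not on the two stiffnesses. For torque-driven joints we prove that PD control with gravity compensation makes the joints, the cable shape and the payload velocity converge from every finite-energy state. Both results follow from an explicit observability inequality that holds for motions of any amplitude. A corresponding decay estimate holds for an inextensible cable without bending stiffness, also during slow hoisting, as long as the solution is classical.
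\end{abstract}

\section{Introduction}

A crane acts on its payload only through a cable. A real cable has mass, carries waves, and goes slack when the load is thrown upwards. These effects matter most after a gust, a snag or an emergency stop, when the system is far from equilibrium. In this paper we ask whether a feedback acting at the suspension point can bring the cable and the payload to rest from any such state.

\medskip

Knuckle boom cranes are a natural setting for this question, because the slew, luff and jib joints move the tip in all three directions. \citet{AG} derived their nonlinear model and proved asymptotic stability under a proportional-derivative (PD) law with gravity compensation. They single out the rigid cable as the simplification left in their model, and they assume that the swing angles stay below $\pi/2$. Joint PD control of nonlinear cranes had been studied by \citet{KLM}, and the energy argument goes back to \citet{TA}. All these models are finite-dimensional.

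\medskip

A second line of work keeps the distributed mass of the cable and describes its small deflections by a linear wave equation. \citet{Rao} proved exponential decay under a boundary spring and damper. When the inertia of the trolley is included, position and velocity feedback gives asymptotic but not exponential stability \citep{ABCR}, and exponential stability is recovered by backstepping \citep{AC,SAK}. Later designs achieve finite-time convergence \citep{WAR}, an arbitrary decay rate for an unloaded chain \citep{Krstic}, and rejection of boundary disturbances \citep{CGP}. In these models the tension is frozen at its static value.

\medskip

Much less is known when the cable is both flexible and nonlinear. Boundary controllers exist for scalar models of pretensioned strings \citep{SK}, and geometrically exact beams have been stabilised locally \citep{RL}. \citet{FD} prove local exponential stability of PD control for a reduced-order heavy rod with internal damping, and \citet{Rap} apply predictive control to a reduced model of a suspended cable. For the inextensible hanging string even short-time estimates are delicate \citep{IT}. To the best of our knowledge, no global stabilisation theorem is available for an undamped, geometrically exact heavy cable. The obstacle is that the tension is an unknown of the problem. Where it vanishes so does the wave speed, so one cannot argue that every disturbance travels to the tip in a fixed time.

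\medskip

The main contributions of this paper are listed below. The first three concern a cable of fixed length with a tension-only axial law and a small positive bending stiffness (Assumptions \ref{a1} and \ref{a2}). The last three need a nonsingular target (Assumption \ref{a3}).

\begin{enumerate}
\item An inequality with explicit constants which shows that the velocity and the force at the tip observe the whole energy of the cable, at any amplitude and with any amount of slack (Proposition \ref{key}).
\item A velocity command, based on the joint angles and the tip force, which gives exponential decay from every finite-energy state of the cable. The joints start and remain within their limits and on one elbow branch. The rate is uniform on energy sublevel sets and independent of the cable stiffnesses, and the estimate tolerates small errors in the command (Theorem \ref{main}).
\item A proof that the PD torque law, which measures nothing on the cable, makes the joints, the cable shape and the payload velocity converge from every finite-energy state (Theorem \ref{pd}).
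\item An extension of the decay estimate to classical solutions of the ideal inextensible cable, with slow hoisting (Theorem \ref{ideal}).
\end{enumerate}

The tools are classical: multipliers \citep{Rao,Kom}, relative energy \citep{Daf}, and the invariance principle in the weak topology \citep{BS}. The cumulative momentum used below also appears in the linear analysis of \citet{Krstic}. The new ingredient is a combination of multipliers which needs only the sign of the tension, and no positive lower bound on it.

\medskip

Section 2 presents the model and Section 3 the control objective. Section 4 contains the control laws and the stability proofs, and Section 5 relates them to a specific crane. Regularity, existence and uniqueness are treated in Appendix A.

\section{Dynamic Model}

Let $q=[\alpha,\beta,\gamma]^T$ collect the slew angle and the luff angles of the boom and the jib, whose lengths are $l_b$ and $l_j$. The tip is at
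\[
p(q)=[\varrho\cos\alpha,\ \varrho\sin\alpha,\ l_b\sin\beta+l_j\sin\gamma]^T,\qquad \varrho=l_b\cos\beta+l_j\cos\gamma .
\]
The Jacobian $J=\partial p/\partial q$ satisfies $|\det J|=l_bl_j|\varrho\sin(\beta-\gamma)|$.

\medskip

The payload is a point mass $m$. The cable has unstretched length $d$, mass per unit length $\rho$, axial stiffness $EA$ and bending stiffness $EI$. We use units in which $m$, $\rho$ and the gravitational acceleration $g$ equal one. Three parameters remain:
\[
\ell=1+\frac{\rho d}{m},\qquad K=\frac{EA}{mg},\qquad B=\frac{EI\rho^2}{m^3g}.
\]
A material point is labelled by the mass $x\in[1,\ell]$ that it supports at rest, and its position is $r(x,t)\in\R^3$. Integrals without limits are taken over $x\in(1,\ell)$, and $e_3$ is the upward unit vector. The stored energy of the cable is $\int (W(r_x)+\frac B2|r_{xx}|^2)$, where
\[
W(\tau)=\int_0^{|\tau|}\sigma(s)\,ds,\qquad n(\tau)=\nabla W(\tau)=\sigma(|\tau|)\frac{\tau}{|\tau|},
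\]
and $\sigma(s)$ is the tension at stretch $s$.

\begin{assumption}\label{a1}
The function $\sigma:[0,\infty)\to[0,\infty)$ is nondecreasing and $K$-Lipschitz, vanishes near $0$, and equals $K(s-1)$ for $s\ge s_*:=1+1/(5K)$.
\end{assumption}

\begin{assumption}\label{a2}
$K\ge1$ and $0<B\le 1/240$.
\end{assumption}

Assumption \ref{a1} covers the usual slack-cable law $\sigma(s)=K\max(s-1,0)$ and its versions with a rounded corner. It makes $W$ convex and $n$ Lipschitz. Air drag, internal damping and self-contact are not modelled. The Euler--Lagrange equations are
\begin{gather}
r_{tt}=N_x-e_3,\qquad r_{tt}(1,t)=N(1,t)-e_3,\qquad r(\ell,t)=p(q),\label{cable}\\
N=n(r_x)-Br_{xxx},\qquad r_{xx}(1,t)=r_{xx}(\ell,t)=0,\label{const}\\
M(q)\ddot q+C(q,\dot q)\dot q+g(q)=u-J(q)^TN(\ell,t).\label{crane}
\end{gather}
Here $u$ is the vector of joint torques and $M$, $C$, $g$ are the inertia, Coriolis and gravity terms of the unloaded crane. The matrix $M$ is smooth and positive definite, and $M\ddot q+C\dot q=\frac{d}{dt}(M\dot q)-\nabla_q(\frac12\dot q^TM\dot q)$.

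\medskip

For a target $q_d$, the hanging equilibrium $r_d$ is given by $r_d(\ell)=p(q_d)$ and $r_d'=(1+T/K)e_3$. The static tension $T$ solves $T-(B/K)T''=x$ with $T'(1)=T'(\ell)=0$, that is,
\[
T(x)=x-\eta\,\frac{\sinh((x-x_c)/\eta)}{\cosh((\ell-x_c)/\eta)},\qquad \eta=\sqrt{B/K},\quad x_c=\frac{1+\ell}2 .
\]
We measure deviations from it, without any approximation, by
\begin{gather*}
y=r_x-r_d',\qquad v=r_t,\qquad S=N-xe_3,\qquad \nu=N(\ell,t)-\ell e_3,\\
\Phi(x,y)=W(r_d'+y)-W(r_d')-Ty_3,\qquad f=\nabla_y\Phi=n(r_x)-Te_3 .
\end{gather*}
Thus $\nu$ is the tip force minus the suspended weight. We also introduce the momentum of the part below $x$ and the total momentum,
\[
P(x,t)=v(1,t)+\int_1^xv(x',t)\,dx',\qquad \Pi(t)=P(\ell,t).
\]
In these variables \eqref{cable}--\eqref{const} give
\begin{equation}\label{dev}
\begin{gathered}
y_t=v_x,\qquad v_t=S_x,\qquad P_t=S,\qquad S=f-By_{xx},\\
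P(1)=v(1),\qquad v(\ell)=\dot p,\qquad S(\ell)=\nu=\dot\Pi,\qquad y_x(1)=y_x(\ell)=0 .
\end{gathered}
\end{equation}

Let $\HH=\R^3\times L^2(1,\ell;\R^3)$, with inner product $(v,\varphi)=v(1)\cdot\varphi(1)+\int v\cdot\varphi$ and norm $\|\cdot\|$. The first component $v(1)$ is the payload velocity. A \emph{motion} is a function $r$ such that $(r,r_t)$ is bounded in $H^2\times\HH$ on bounded intervals of $[0,\infty)$ and
\begin{equation}\label{weak}
\frac{d}{dt}(v,\varphi)+\int(f\cdot\varphi_x+By_x\cdot\varphi_{xx})=0\qquad\text{for all }\varphi\in H^2\text{ with }\varphi(\ell)=0 .
\end{equation}
The pair $(r,v)$ is then weakly continuous in time. For a motion we set $p=r(\ell,\cdot)$ and define $\nu$ as the distribution $\dot\Pi$.

\medskip

The analysis rests on two properties of the model.

\begin{property}\label{p1}
$T\ge1$ and $0\le xT'\le T$ on $[1,\ell]$.
\end{property}

\begin{proof}
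The formula for $T$ gives $0\le T'\le1$ and $T(1)\ge1$. The derivative of $xT'-T$ is $xT''$, which has the sign of $x_c-x$. Hence $xT'-T$ is largest at $x_c$, where it equals $x_c(T'(x_c)-1)\le0$.
\end{proof}

\begin{property}\label{p2}
Let $\partial_1\Phi$ be the derivative of $\Phi$ in $x$ at fixed $y$. For all $x\in[1,\ell]$ and $y\in\R^3$,
\begin{equation}\label{three}
f\cdot y\ge\Phi,\qquad |y|^2\le\tfrac92\Phi,\qquad 0\le x\,\partial_1\Phi\le\tfrac54\Phi .
\end{equation}
\end{property}

\begin{proof}
The first inequality holds because $\Phi(x,\cdot)$ is convex and vanishes at $0$.

The function $a(s)=s-\sigma(s)/K$ is nondecreasing, with $a(0)=0$ and $a=1$ on $[s_*,\infty)$. Put $\tau=r_d'+y$ and $\zeta=\tau-n(\tau)/K$. Then
\[
|\zeta|=a(|\tau|)\le1,\qquad y=(\zeta-e_3)+f/K .
\]
Let $\chi(s)=-\int_s^\infty\sigma a'\,ds'$. Since $\sigma\le1/5$ on $[0,s_*]$, we have $\chi(|\tau|)\ge-(1-|\zeta|)/5\ge-(1-\zeta_3)/5$. Differentiation in $|\tau|$ shows that $W-|n|^2/(2K)-\chi$ is constant. Using $\chi(|r_d'|)=0$ and $T\ge1$, we obtain
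\begin{equation}\label{Phi}
\Phi=\frac{|f|^2}{2K}+T(1-\zeta_3)+\chi(|\tau|)\ \ge\ \frac{|f|^2}{2K}+\frac45T(1-\zeta_3).
\end{equation}
As $|\zeta-e_3|^2\le2(1-\zeta_3)$ and $K\ge1$, it follows that $\Phi\ge\frac12|f/K|^2+\frac25|\zeta-e_3|^2$. The Cauchy--Schwarz inequality gives $|y|^2\le(2+\frac52)\Phi$.

Finally, $\partial_1\Phi=T'(f_3/K-y_3)=T'(1-\zeta_3)$. Property \ref{p1} and \eqref{Phi} give the last claim.
\end{proof}

\section{Control objective}

The crane must reach $q_d=[\alpha_d,\beta_d,\gamma_d]^T$, with the cable hanging straight and the payload at rest:
\begin{equation}\label{obj}
q(t)\to q_d,\qquad r(\cdot,t)\to r_d\ \text{ in }C^1[1,\ell],\qquad v(1,t)\to0\qquad(t\to\infty).
\end{equation}
Since $|r_d'|\ge 1+1/K>s_*$, this implies that after a finite time the cable is taut everywhere and lies in any prescribed cone around the vertical. Tautness and bounded swing are therefore conclusions here. We only restrict the target.

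\begin{assumption}\label{a3}
The target belongs to $\QQ=\{q\in\R^3:\ -\pi/2<\gamma<\beta<\pi/2\}$.
\end{assumption}

The matrix $J$ is invertible on $\QQ$. The other elbow branch, $\beta<\gamma$, is treated in the same way. A \emph{finite-energy state} consists of $q$, a shape $r\in H^2$ with $r(\ell)=p(q)$, and a velocity $v\in\HH$. For torque-driven joints it also includes $\dot q$.

\section{Control design and stability analysis}

The starting point is the energy function
\begin{equation}\label{E}
E=\frac12\|v\|^2+\int\Big(\Phi+\frac B2|y_x|^2\Big).
\end{equation}
Up to a constant, this is the mechanical energy of the cable and the payload minus $\ell p_3$. Its derivative involves only the tip, so $E$ alone gives no information on the interior of the cable. We complement it with
\begin{equation}\label{F}
F=\int\Big(hv-\frac74x^3P+4\ell^2x\,\Pi\Big)\cdot y,\qquad h(x)=x^4-1 .
\end{equation}
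The first term is the usual multiplier for waves, and it controls the kinetic energy. The second is a weighted virial, which controls the potential energy even where the cable is slack. The third removes $\Pi$ from the boundary terms.

\begin{proposition}\label{key}
Under Assumptions \ref{a1} and \ref{a2}, consider a motion for which $\dot p$ and $\nu$ are square integrable on bounded time intervals. Then $E$ and $F$ are locally absolutely continuous, and
\begin{equation}\label{keyineq}
\dot E=\nu\cdot\dot p,\qquad |F|\le6\ell^4E,\qquad \dot F\le-\frac18E+50\,\ell^7\big(|\nu|^2+|\dot p|^2\big).
\end{equation}
\end{proposition}

\begin{proof}
We first compute with \eqref{dev} as for smooth functions. Step 1 of Appendix A shows that the energy identity and identity \eqref{id} below hold for all motions in the statement. The energy identity is
\[
\dot E=S(1)\cdot v(1)+\int(S_x\cdot v+S\cdot v_x)=\nu\cdot\dot p .
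\]

Since $|P(x)|\le\sqrt x\,\|v\|$, the bracket in \eqref{F} has $L^2$ norm at most
\[
\Big(1+\frac{7}{4\sqrt8}+\frac4{\sqrt3}\Big)\ell^4\|v\|\le4\ell^4\|v\| .
\]
By \eqref{three}, $\|v\|\,\|y\|_{L^2}\le\frac32E$. This proves the bound on $|F|$.

We now differentiate the three terms of $F$ and integrate by parts. Using $h(1)=0$, $P_x=v$ and $P(1)=v(1)$, we get
\begin{align*}
\frac d{dt}\int hv\cdot y&=h(\ell)\Big(\nu\cdot y(\ell)+\frac12|\dot p|^2\Big)-\int\big(4x^3S\cdot y+hS\cdot y_x+2x^3|v|^2\big),\\
\frac d{dt}\int x^3P\cdot y&=\ell^3\Pi\cdot\dot p-\frac32\ell^2|\Pi|^2+\frac12|v(1)|^2+\int\big(x^3S\cdot y-x^3|v|^2+3x|P|^2\big),\\
\frac d{dt}\Big(\Pi\cdot\int xy\Big)&=\nu\cdot\int xy+\ell\,\Pi\cdot\dot p-|\Pi|^2 .
\end{align*}
Combining them, inserting $S=f-By_{xx}$ and using $y_x(1)=y_x(\ell)=0$, we obtain
\begin{equation}\label{id}
\begin{split}
\dot F=b-\frac78|v(1)|^2&-\int\Big(\frac14x^3|v|^2+\frac{21}4x|P|^2+2Bx^3|y_x|^2\Big)\\
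&-\int\Big(hf\cdot y_x+\frac{23}4x^3f\cdot y\Big)-\frac{23}4B\int\big(x^3|y_x|^2+3x^2y\cdot y_x\big),
\end{split}
\end{equation}
where
\[
b=h(\ell)\Big(\nu\cdot y(\ell)+\frac12|\dot p|^2\Big)+\frac94\ell^3\Pi\cdot\dot p-\frac{11}8\ell^2|\Pi|^2+4\ell^2\nu\cdot\int xy .
\]

The nonlinearity appears only in the second integral of \eqref{id}. Write $\Phi_\ell=\Phi(\ell,y(\ell))$. The chain rule and the third inequality in \eqref{three} give
\[
\int hf\cdot y_x=h(\ell)\Phi_\ell-\int\big(4x^3\Phi+h\,\partial_1\Phi\big)\ge h(\ell)\Phi_\ell-\frac{21}4\int x^3\Phi .
\]
Since $f\cdot y\ge\Phi$, the second integral is at least $h(\ell)\Phi_\ell+\frac12\int x^3\Phi$.

In the third integral,
\[
x^3|y_x|^2+3x^2y\cdot y_x\ge-\frac94x|y|^2\ge-\frac{81}8x^3\Phi,
\]
and $\frac{23}4\cdot\frac{81}8B\le\frac14$ by Assumption \ref{a2}. As $x\ge1$, it follows that
\begin{equation}\label{quarter}
\dot F\le b-h(\ell)\Phi_\ell-\frac14E .
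\end{equation}

It remains to estimate $b$. From \eqref{three} we have $|\int xy|^2\le\frac32\ell^3E$ and $\Phi_\ell\ge\frac29|y(\ell)|^2$. Young's inequality gives
\begin{gather*}
\nu\cdot y(\ell)-\Phi_\ell\le\frac98|\nu|^2,\qquad
\frac94\ell^3\Pi\cdot\dot p-\frac{11}8\ell^2|\Pi|^2\le\ell^4|\dot p|^2,\\
4\ell^2\nu\cdot\int xy\le\frac18E+48\ell^7|\nu|^2 .
\end{gather*}
Substitution in \eqref{quarter} proves \eqref{keyineq}.
\end{proof}

We can now design the control laws. Let $K_p$ and $K_d$ be symmetric positive definite matrices, and let $U_0=\frac12(q-q_d)^TK_p(q-q_d)$. For torque-driven joints we take the PD law of \citet{AG} for the three rotations, with the weight of the cable added to the gravity compensation:
\begin{equation}\label{PD}
u=-K_p(q-q_d)-K_d\dot q+g(q)+\ell J^Te_3 .
\end{equation}
Equation \eqref{crane} becomes $M\ddot q+C\dot q+K_d\dot q+\nabla U_0=-J^T\nu$.

\medskip

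Industrial cranes are commonly commanded in velocity \citep{TCE}. In that case $\dot q$ is the input and \eqref{crane} is dropped. If the tip force is measured, we can impose the previous closed loop without its inertia:
\begin{equation}\label{law}
K_d\dot q=-\nabla U(q)-J^T\nu+\delta(t).
\end{equation}
The bounded measurable signal $\delta$ represents sensing and actuation errors. To keep the joints in $\QQ$ we use
\[
U=U_0+k_b\sum_{i=1}^3(b_i-1-\ln b_i),\qquad
b_1=\frac{\frac\pi2-\beta}{\frac\pi2-\beta_d},\quad b_2=\frac{\beta-\gamma}{\beta_d-\gamma_d},\quad b_3=\frac{\gamma+\frac\pi2}{\gamma_d+\frac\pi2},
\]
with $k_b>0$. This function is strongly convex on $\QQ$, has its minimum $0$ at $q_d$, and has compact sublevel sets.

\medskip

Both closed loops can be written as
\begin{equation}\label{loop}
\frac d{dt}\big(\iota M\dot q+J^T\Pi\big)=\iota\nabla_q\big(\tfrac12\dot q^TM\dot q\big)+\dot J^T\Pi-K_d\dot q-\nabla U+\delta .
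\end{equation}
For \eqref{law} we set $\iota=0$. For \eqref{PD} we set $\iota=1$, $\delta=0$ and $U=U_0$ on $\R^3$, so no joint limits are imposed. The Lyapunov function candidate is
\[
V=E+U(q)+\frac\iota2\,\dot q^TM\dot q .
\]
A \emph{solution} is a motion $r$ and a path $q$, with $r(\ell,t)=p(q(t))$, which satisfy \eqref{loop} in the sense of distributions. For $\iota=0$ we require $q\in H^1_{\rm loc}([0,\infty);\QQ)$. Then \eqref{loop} gives $\Pi\in H^1_{\rm loc}$, so that \eqref{law} holds almost everywhere and Proposition \ref{key} applies. For $\iota=1$ we require $q\in C^1$ and the energy inequality
\begin{equation}\label{ineq}
V(t)+\int_0^t\dot q^TK_d\dot q\,dt'\le V(0).
\end{equation}

The following theorem is the main result.

\begin{theorem}\label{main}
Consider the system \eqref{cable}--\eqref{const} with the law \eqref{law}, under Assumptions \ref{a1}--\ref{a3}.
\begin{enumerate}
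\item[(i)] From every finite-energy state with $q(0)\in\QQ$ there is a solution on $[0,\infty)$. It is unique if $\sigma$ has a Lipschitz derivative.
\item[(ii)] For every $R>0$ there are $\lambda,C_0,\delta_0>0$ such that, if $V(0)\le R$ and $|\delta|\le\delta_0$, every solution satisfies
\begin{equation}\label{decay}
V(t)\le3e^{-\lambda t}V(0)+C_0\int_0^te^{-\lambda(t-t')}|\delta(t')|^2dt',\qquad t\ge0 .
\end{equation}
The constants depend only on $R,l_b,l_j,U,K_d$ and an upper bound $\bar\ell$ for $\ell$. They do not depend on $K$, $B$ or $\sigma$.
\end{enumerate}
In particular, for $\delta=0$ every solution achieves \eqref{obj} exponentially fast.
\end{theorem}

\begin{proof}
Part (i) is proved in Appendix A. For (ii), we work on the maximal initial time interval on which $V\le4R$. There $q$ stays in the compact set $\{U\le4R\}$. The letters $c$ and $C$ denote positive constants with the dependence stated in (ii).

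Let $\xi(q)=J^{-T}\nabla U$. On this compact set $J$, $J^{-1}$ and $D\xi$ are bounded, and $cU\le|\xi|^2\le CU$. The control law reads $\nu+\xi=J^{-T}(\delta-K_d\dot q)$. By Proposition \ref{key},
\begin{equation}\label{Vdot}
\dot V=\dot q\cdot(J^T\nu+\nabla U)=\dot q\cdot(\delta-K_d\dot q)\le-c|\dot q|^2+C|\delta|^2 .
\end{equation}
The function $G=\Pi\cdot\xi$ satisfies $|G|\le CV$, because $|\Pi|^2\le2\ell E$. Since $\dot\Pi=\nu$,
\begin{equation}\label{Gdot}
\dot G=\frac12|\nu+\xi|^2-\frac12|\nu|^2-\frac12|\xi|^2+\Pi\cdot D\xi\,\dot q .
\end{equation}
Let $H=F+100\,\bar\ell^{\,7}G$, so that $|H|\le CV$. In $\dot H$ the term $-\frac12|\nu|^2$ of \eqref{Gdot} absorbs the term $|\nu|^2$ of \eqref{keyineq}, and
\[
\dot H\le-\frac18E-50|\xi|^2+C\sqrt E\,|\dot q|+C\big(|\dot q|^2+|\delta|^2\big)\le-cV+C\big(|\dot q|^2+|\delta|^2\big).
\]
Hence, for a small enough $\varepsilon>0$, the function $L=V+\varepsilon H$ satisfies
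\begin{equation}\label{L}
\frac12V\le L\le\frac32V,\qquad \dot L\le-\lambda L-c|\dot q|^2+C|\delta|^2
\end{equation}
for some $\lambda>0$. Integration gives \eqref{decay} on the interval considered. Choose $\delta_0$ so that $C_0\delta_0^2<\lambda R$. Then \eqref{decay} keeps $V$ strictly below $4R$, and by continuity the interval is $[0,\infty)$.

Finally, for fixed $B>0$ the function $V$ bounds a positive multiple of $|q-q_d|^2+\|r-r_d\|_{H^2}^2+\|v\|^2$. This gives \eqref{obj}.
\end{proof}

\begin{remark}
The bound $R$ is used only to confine $q$ to a compact set. For a suspension point with three Cartesian axes, that is $p(q)=q$ and $U=U_0$ on $\R^3$, the same proof gives \eqref{decay} with one rate for all initial states and with no restriction on the size of $\delta$.
\end{remark}

The next theorem shows that convergence does not require a force sensor. No exponential rate should be expected, since it already fails for the linear gantry model \citep{ABCR}.

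\begin{theorem}\label{pd}
Consider the system \eqref{cable}--\eqref{crane} with the PD law \eqref{PD}, under Assumptions \ref{a1}--\ref{a3}. From every finite-energy state there is a solution on $[0,\infty)$. Every solution satisfies $V(t)\le V(0)$ and achieves \eqref{obj}. Moreover, $\dot q(t)\to0$, and $v(\cdot,t)\to0$ weakly in $\HH$.
\end{theorem}

\begin{proof}
Existence is proved in Appendix A, and the bound on $V$ is \eqref{ineq}. Let $t_j\to\infty$. By Step 3 of Appendix A, a subsequence of the shifted solutions $(q,r)(t_j+\cdot)$ converges to a pair $(\bar q,\bar r)$ which satisfies \eqref{weak} and \eqref{loop} and has bounded energy on $[0,\infty)$. By \eqref{ineq}, $\dot q\in L^2(0,\infty)$, so $\bar q$ is constant. Equation \eqref{loop} becomes
\[
\frac d{dt}\big(J(\bar q)^T\bar\Pi\big)=-K_p(\bar q-q_d).
\]
The momentum $\bar\Pi$ is bounded, hence $\bar q=q_d$. As $J(q_d)$ is invertible, $\bar\Pi$ is constant.

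The limit motion therefore has $\dot p=0$ and $\nu=0$. By Proposition \ref{key} its energy $\bar E$ is constant, and its functional $\bar F$ is bounded and has derivative at most $-\bar E/8$. This forces $\bar E=0$, so $\bar r=r_d$ and $\bar v=0$.

The convergence in Step 3 includes the time $t=0$. Along the subsequence we thus have $(q,\dot q)(t_j)\to(q_d,0)$, $r(\cdot,t_j)\to r_d$ in $C^1$, and $v(\cdot,t_j)\to0$ weakly in $\HH$. The last limit includes $v(1,t_j)\to0$. Since the sequence $t_j$ was arbitrary, the theorem follows.
\end{proof}

The constants in Theorem \ref{main} do not degenerate as $K\to\infty$ and $B\to0$, and the argument also applies directly to the ideal cable. In that model \eqref{const} is replaced by
\begin{equation}\label{idealcable}
N=\sigma r_x,\qquad \sigma\ge0,\qquad |r_x|\le1,\qquad \sigma(1-|r_x|)=0,
\end{equation}
where the tension $\sigma(x,t)$ is now an unknown. We also let the winch act, so that $\ell=\ell(t)$. We set $y=r_x-e_3$, $\Phi=-xy_3$ and $B=0$ in the definitions above. A solution is \emph{classical} if $q$ and $\ell$ are $C^1$, $q(t)\in\QQ$, and $r\in C^2$, $\sigma\in C^1$ up to the boundary.

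\begin{theorem}\label{ideal}
Let Assumption \ref{a3} hold. For every $R>0$ and $\bar\ell>1$ there are $\lambda,C_0,w_0>0$ with the following property. Every classical solution of \eqref{cable}, \eqref{idealcable} and \eqref{law} with $\delta=0$, $V(0)\le R$, $1<\ell(t)\le\bar\ell$ and $|\dot\ell|\le w_0$ satisfies, as long as it exists,
\[
V(t)\le3e^{-\lambda t}V(0)+C_0\int_0^te^{-\lambda(t-t')}|\dot\ell(t')|\,dt' .
\]
\end{theorem}

The right-hand side decays exponentially if the winch is held, and also under the winch law $\dot\ell=-w_0\tanh(\ell-\ell_d)$ with $1<\ell_d\le\bar\ell$.

\begin{proof}
On the relatively open set $\{\sigma>0\}$ we have $|r_x|=1$. Hence $\sigma r_x\cdot r_{xx}=\sigma r_x\cdot r_{xt}=0$ everywhere. With $S=\sigma r_x-xe_3$, this gives
\begin{gather*}
S\cdot y_t=\frac{d\Phi}{dt},\qquad S\cdot y_x=\frac{d\Phi}{dx}-\partial_1\Phi,\qquad x\,\partial_1\Phi=\Phi,\\
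S\cdot y=(\sigma+x)(1-e_3\cdot r_x)\ge\Phi,\qquad |y|^2\le2\Phi .
\end{gather*}
These imply all the facts about $f$ and $\Phi$ used in the proof of Proposition \ref{key}, which therefore applies with $f=S$ and $B=0$.

When $\ell$ varies, $\dot p$ must be replaced there by $w=v(\ell,t)=\dot p-\dot\ell\,r_x(\ell,t)$. The Leibniz rule then gives
\begin{gather*}
\dot E=\nu\cdot w+\dot\ell\Big(\frac12|w|^2+\Phi_\ell\Big),\qquad \dot\Pi=\nu+\dot\ell w,\\
\dot F\le-\frac18E+50\ell^7\big(|\nu|^2+|w|^2\big)+\dot\ell\Big[\Big(h(\ell)w+\frac94\ell^3\Pi\Big)\cdot y(\ell)+(8\ell\Pi+4\ell^2w)\cdot\int xy\Big].
\end{gather*}
Take $w_0\le1$. We have $|y|\le2$, $\Phi_\ell\le2\bar\ell$ and $|w-\dot p|\le|\dot\ell|$. While $V\le4R$, we also have $|\Pi|\le C$ and, by \eqref{law}, $|\nu|\le C(1+|\dot q|)$. Each of \eqref{keyineq}, \eqref{Vdot} and \eqref{Gdot} therefore holds up to an error $C|\dot\ell|(1+|\dot q|^2)$, and \eqref{L} becomes
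\[
\dot L\le-\lambda L-c|\dot q|^2+C|\dot\ell|(1+|\dot q|^2).
\]
If $Cw_0\le c$, then $\dot L\le-\lambda L+C|\dot\ell|$, which gives the estimate while $V\le4R$. If also $C_0w_0<\lambda R$, then $V$ never reaches $4R$.
\end{proof}

\begin{remark}
The sign of the tension cannot be dropped. If $\sigma<0$ were allowed in \eqref{idealcable}, the upright state $r_x=-e_3$, $\sigma=-x$, $q=q_d$ would be a second equilibrium of both closed loops. A rigid cable has the same inverted equilibrium. The vertical mobility of the tip also matters. For a trolley on a horizontal plane, a purely vertical oscillation of the elastic cable gives $J^T\nu=0$, and neither law damps it.
\end{remark}

\section{Application to a knuckle crane}

Consider the data of \citet{AG}, namely $m=100$ kg, $\beta_d=30^\circ$ and $\gamma_d=22^\circ$, which satisfy Assumption \ref{a3}. For a rope with $\rho=0.4$ kg/m, Assumption \ref{a2} holds if $EA\ge10^3$ N and $0<EI\le2.5\times10^5$ N\,m$^2$. A wire rope of this size meets both bounds by several orders of magnitude.

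\medskip

The theorems cover the types of perturbation simulated in that paper. An initial swing of any size is admissible for both laws, and so is any finite-energy state left by a gust. Under \eqref{law}, an error $\Delta$ in the assumed weight gives $\delta=\pm\Delta J^Te_3$. Sensor noise and the tracking error of the velocity loop also enter through $\delta$. If $|\delta|\le\delta_0$, then \eqref{decay} and \eqref{three} bound the asymptotic position error of every point of the cable by a multiple of $\sup|\delta|$. The constants have not been optimised, and no simulations are reported.

\section{Conclusion}

We have shown that a knuckle boom crane can bring a heavy, undamped, geometrically exact cable to its hanging equilibrium from any finite-energy state, under Assumptions \ref{a1}--\ref{a3}. With tip-force feedback the energy decays exponentially, at a rate independent of the stiffnesses of the cable. With joint PD control alone, the joints, the cable shape and the payload velocity converge.

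Two questions are left open. Under PD control we have not excluded that some energy remains in vibrations of ever higher frequency and vanishing amplitude. For the ideal cable, which is the only model in which we have treated hoisting, we have proved a decay estimate but not the existence of classical solutions.

\appendix
\section{Regularity, existence and uniqueness}

\emph{Step 1: the identities for finite-energy motions.} Consider a motion as in Proposition \ref{key} on a bounded time interval. Since $n$ is Lipschitz, $f$ is bounded in $H^1(1,\ell)$. By the definition of $\nu$, equation \eqref{weak} holds for every $\varphi\in H^2$ if its right-hand side is replaced by $\nu\cdot\varphi(\ell)$.

Mollify in time with a one-sided kernel that uses only future values, and denote the result by a superscript $\epsilon$. The equation is linear in $(r-r_d,f,\nu)$, so it holds for the mollified functions. It shows that $r^\epsilon$ is smooth in time with values in $H^4$ and satisfies \eqref{dev} with $f^\epsilon$ and $\nu^\epsilon$. Identity \eqref{id} was derived without using the dependence of $f$ on $y$, so it holds for the mollified functions. So does
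\begin{equation}\label{Q}
\dot Q=(\nu-f(\ell))\cdot\dot p+f(1)\cdot v(1)+\int f_x\cdot v,\qquad Q=\frac12\|v\|^2+\frac B2\int|y_x|^2,
\end{equation}
which is obtained by taking $\varphi=v^\epsilon$. Here $f_x$ is the total derivative in $x$.

As $\epsilon\to0$, the functions $y^\epsilon$ and $f^\epsilon$ converge in $L^2_tH^1$, $v^\epsilon$ converges in $L^2_t\HH$, and $\dot p^\epsilon$ and $\nu^\epsilon$ converge in $L^2_t$. Apply \eqref{Q} to the difference of two mollifications. Both $Q$ and $\dot Q$ tend to zero in $L^1_t$, so $Q\to0$ uniformly. Hence $(r^\epsilon,v^\epsilon)$ converges in $H^2\times\HH$ uniformly in time. We may therefore pass to the limit in \eqref{id} and \eqref{Q}. By linearity, \eqref{Q} also holds for the difference of two such motions.

Finally, let $\tilde f^\epsilon=\nabla_y\Phi(x,y^\epsilon)$. Then
\[
\frac d{dt}\int\Phi(x,y^\epsilon)=\tilde f^\epsilon(\ell)\cdot\dot p^\epsilon-\tilde f^\epsilon(1)\cdot v^\epsilon(1)-\int\tilde f^\epsilon_x\cdot v^\epsilon .
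\]
The functions $\tilde f^\epsilon$ are bounded in $L^\infty_tH^1$ and converge uniformly to $f$, so they converge weakly in $L^2_tH^1$. Passing to the limit and adding \eqref{Q} gives $\dot E=\nu\cdot\dot p$.

\medskip

\emph{Step 2: approximate solutions.} Choose linearly independent functions $\varphi_i$ whose span is dense in $\{\varphi\in H^2:\varphi(\ell)=0\}$. This span is also dense in $\HH$. Set
\[
r^k=r_d+p(q)-p(q_d)+\sum_{i\le k}z_i\varphi_i .
\]
Consider the Lagrangian system in $(q,z)$ with kinetic energy $\frac12\|r^k_t\|^2+\frac\iota2\dot q^TM\dot q$, potential energy $U+\int(\Phi+\frac B2|y_x|^2)$, and force $\delta-K_d\dot q$ on $q$. The kinetic energy is positive definite. For $\iota=0$ this holds because $J$ is invertible on $\QQ$ and the span contains no nonzero constant. The Lagrange equations are \eqref{weak} for $\varphi_1,\dots,\varphi_k$, together with \eqref{loop}. They are locally Lipschitz in the state, and they give
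\[
\dot V^k=-\dot q^TK_d\dot q+\delta\cdot\dot q .
\]
Take the prescribed $q(0)$. Take the prescribed $\dot q(0)$ if $\iota=1$, and $\dot q(0)=0$ if $\iota=0$. By density, $z(0)$ and $\dot z(0)$ can be chosen so that $(r^k,r^k_t)(0)$ converges to the prescribed state in $H^2\times\HH$. The approximate solutions are then global, and on bounded intervals $V^k$ and $\|\dot q^k\|_{L^2_t}$ are bounded uniformly in $k$.

\medskip

\emph{Step 3: compactness.} Consider a sequence of approximate or exact solutions with these bounds. All limits below are taken along a subsequence and on bounded time intervals.

The paths $q^k$ stay in a compact sublevel set of $U$. They converge uniformly, and $\dot q^k$ converges weakly in $L^2_t$. The shapes $r^k$ are bounded in $H^2$ and uniformly Lipschitz in time with values in $\HH$. Since $H^2$ embeds compactly in $C^1$, they converge in $C^1[1,\ell]$ uniformly in time. Hence $f^k$ converges uniformly.

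By \eqref{weak}, for each $i$ the functions $(v^k,\varphi_i)$, $k\ge i$, are uniformly Lipschitz in time. Therefore $v^k(t)$ converges weakly in $\HH$, uniformly in $t$, and in particular $\Pi^k$ converges uniformly. The limit satisfies \eqref{weak}.

If $\iota=0$, equation \eqref{loop} is linear in $\dot q$ with uniformly convergent coefficients, so it passes to the limit. If $\iota=1$, its right-hand side is bounded, so $M\dot q^k+J^T\Pi^k$ converges uniformly. Then $\dot q^k$ converges uniformly, and \eqref{loop} again passes to the limit. For the sequence of Step 2, weak lower semicontinuity gives \eqref{ineq} when $\iota=1$. This proves existence in Theorems \ref{main} and \ref{pd}.

\medskip

\emph{Step 4: uniqueness for the law \eqref{law}.} Suppose that $\sigma'$ is Lipschitz. Let $\Delta$ denote the difference of two solutions with the same data, on a bounded time interval. Since $\sigma$ vanishes near $0$, the derivative of $n$ is locally Lipschitz, and $\|\Delta f\|_{H^1}\le C\|\Delta r\|_{H^2}$. From $\nu=-J^{-T}K_dJ^{-1}\dot p+J^{-T}(\delta-\nabla U)$ and $\dot q=J^{-1}\dot p$ we obtain
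\[
\Delta\nu\cdot\Delta\dot p\le-c|\Delta\dot p|^2+C(1+|\dot p|)|\Delta q||\Delta\dot p|,\qquad
|\Delta\dot q|\le C|\Delta\dot p|+C|\dot p||\Delta q|,
\]
where $\dot p$ belongs to one of the two solutions. Let $Z=Q+\|\Delta r\|^2+|\Delta q|^2$, with $Q$ evaluated on the difference. Then $\|\Delta r\|^2_{H^2}\le CZ$. Identity \eqref{Q} and Young's inequality give $\dot Z\le C(1+|\dot p|^2)Z$. Since $\dot p\in L^2_t$ and $Z(0)=0$, Gronwall's lemma gives $Z=0$. \qed

\end{document}
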